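# A Tight Analysis of Fast Frequent Directions for Low Rank Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SpFD algorithm of Teng and Chu hashes the rows of a matrix $A$ into $q\ell$ buckets and compresses the buckets to $\ell$ rows by frequent directions. Its known rank-$k$ guarantee has additive error $\varepsilon\|A\|_F^2$ and needs $q\ell=O(k^2/(\varepsilon^2\delta))$ and $\ell=O(k/(\varepsilon\delta))$, where $\delta$ is the failure probability. We prove that the unchanged algorithm attains relative error $1+\varepsilon$ with
$$q\ell=O\Big(\frac{k^2+k/\varepsilon}{\delta}\Big),\qquad \ell=O\Big(k\min\Big\{\frac1\varepsilon,\sqrt{\frac\kappa\varepsilon}\Big\}\Big),$$
where $\kappa\ge1$ bounds the noise-to-signal ratio $\|A-A_k\|_F^2/(k\sigma_k^2)$. Both sizes are necessary for SpFD up to absolute constants. We determine the optimal sizes for additive error as well, and give spectral norm bounds. For bounded $\kappa$, SpFD keeps $O(k/\sqrt\varepsilon)$ rows, whereas the row space of any oblivious linear sketch needs dimension $\Omega(k/\varepsilon)$.

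## 1 Introduction

Let $A\in\mathbb R^{n\times d}$ with $n\ge d$, and let $k\le\operatorname{rank}(A)$. Low rank approximation asks for a matrix $\tilde A_k$ of rank at most $k$ that is nearly as close to $A$ as the truncated singular value decomposition (SVD) $A_k$. Accuracy is usually expressed by the additive guarantee
$$\|A-\tilde A_k\|_F^2\le\|A-A_k\|_F^2+\varepsilon\|A\|_F^2 \tag{A}$$
or by the stronger relative guarantee
$$\|A-\tilde A_k\|_F^2\le(1+\varepsilon)\|A-A_k\|_F^2. \tag{R}$$

For large matrices, one first builds a sketch with $\ell\ll n$ rows and then searches for $\tilde A_k$ in its row space [2]. The sparse subspace embedding (SpEmb, or CountSketch) forms a sketch in time proportional to the number $\operatorname{nnz}(A)$ of nonzero entries [3]. Frequent directions (FD) is slower, but it is deterministic and adapts to the data [4], [5].

Teng and Chu [1] combined the two in SpFD, which applies FD to $q$ hashed blocks of $\ell$ rows each. Their main theorem gives (A) with probability $1-\delta$ when
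$$q\ell\ge\frac{12(k^2+k)}{\varepsilon^2\delta},\qquad \ell=\Big\lceil k+\frac{3k}{\varepsilon\delta}\Big\rceil.$$
In their experiments SpFD was much more accurate than random projections of the same size, which this theorem does not explain. They left a tight bound and a spectral norm bound open.

*How large must the two sketches be, and can SpFD provably outperform every random projection of its size?* We answer both questions. For $\kappa\in[1,\infty]$, put
$$\mathcal A_\kappa=\{A:\ \|A-A_k\|_F^2\le\kappa k\,\sigma_k^2(A)\},\qquad \omega=\min\{1/\varepsilon,\sqrt{\kappa/\varepsilon}\}.$$
No singular value gap is assumed, and $\kappa=\infty$ allows every input. For $\varepsilon,\delta\le1/30$, the sizes in Table 1 are necessary and sufficient for SpFD on $\mathcal A_\kappa$.

**Table 1.** Sketch sizes for SpFD, up to absolute constants.

| Guarantee | $\ell$ | $q\ell$ |
|---|---|---|
| (A) | $k\omega$ | $\dfrac k\varepsilon+\dfrac{\min\{k,1/\varepsilon\}}{\varepsilon\delta}$ |
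| (R) | $k\omega$ | $\dfrac{k^2+k/\varepsilon}{\delta}$ |

An oblivious linear sketch needs $\Omega(k/\varepsilon)$ rows already on $\mathcal A_1$, and the published bound for FD is $k+k/\varepsilon$ rows. SpFD improves on both by a factor of order $1/\sqrt{\kappa\varepsilon}$ when $\kappa<1/\varepsilon$, and it keeps the input-sparsity sketching time.

Section 2 recalls the algorithms and earlier results. Section 3 proves the upper bounds and compares costs. Section 4 proves the lower bounds, and Section 5 lists remaining questions.

## 2 Related Work

Write the SVD as $A=W\Sigma Q^T$, with $W\in\mathbb R^{n\times d}$ and singular values $\sigma_1\ge\dots\ge\sigma_d$. Set $\lambda_i=\sigma_i^2$ and $\tau_j=\sum_{i>j}\lambda_i=\|A-A_j\|_F^2$. Singular values beyond the dimension of a matrix are zero. Throughout, $k\le\ell\le d$.

Given $V\in\mathbb R^{d\times\ell}$ with orthonormal columns, let $\Pi=I-VV^T$ and $\tilde A_k=[AV]_kV^T$, where $[\cdot]_k$ denotes the truncated SVD. Gu [6, Theorems 3.4 and 3.5] proved
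$$\|A-\tilde A_k\|_2^2-\lambda_{k+1}\ \le\ \|A-\tilde A_k\|_F^2-\tau_k\ \le\ \|A_k\Pi\|_F^2. \tag{1}$$
We call the middle quantity the *excess error*.

### 2.1 Sparse Subspace Embedding (SpEmb)

A SpEmb matrix has independent columns, each containing one uniformly random sign in a uniformly random position. With $O(k^2/(\varepsilon^2\delta))$ rows it embeds a fixed $k$-dimensional subspace with distortion $\varepsilon$ [7], and this size is optimal [8]. Since the analysis in [1] uses such an embedding, a smaller $q\ell$ requires a different argument.

For constant $\delta$, SpEmb achieves (R) with $O(k^2+k/\varepsilon)$ rows. A subsequent Gaussian projection reduces this to $O(k/\varepsilon)$; see [9, Section 3.2.4]. Embeddings of optimal dimension with several nonzeros per column are also available [10]. These maps are all linear and oblivious, meaning independent of $A$. Epperly and Webber [11] determined the best worst-case expected projection error for such maps.

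### 2.2 Frequent Directions (FD)

FD repeatedly appends rows to its sketch and subtracts a common amount from the squared singular values. It achieves (R) with $\ell=\lceil k+k/\varepsilon\rceil$ in $O(nd\ell)$ time [5]. Faster variants use subspace iteration, sampling or block Krylov iteration [12], [13], [14]. Their projection error bounds are linear in the covariance error, whereas ours is quadratic in it for large singular values.

SpEmb preserves all rank-$k$ projection costs with $O(k^2/(\varepsilon^2\delta))$ rows [15]. Combining this with [5] gives (R) for SpEmb followed by FD, but retains both $k^2/\varepsilon^2$ intermediate rows and $k/\varepsilon$ final rows. A different way to refine an intermediate sketch is to run power iterations on it [16], [17].

## 3 Error Bounds for Fast Frequent Directions (SpFD)

We analyze the algorithm of [1] without modification. Append zero rows so that $q$ divides $n$, and set $m=q\ell$.

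> **Algorithm 1: SpFD [1]**
>
> 1. Draw a uniform permutation matrix $P$ and independent $\ell\times(n/q)$ SpEmb matrices $S_1,\dots,S_q$. Let $T=\operatorname{diag}(S_1,\dots,S_q)P$. The $\ell$-row blocks $C_1,\dots,C_q$ of $C=TA$ are formed one at a time.
> 2. Set $B_1=\hat B_1=C_1$.
> 3. For $t=2,\dots,q$, stack $B_{t-1}$ and $C_t$ to form $\hat B_t$, and set $\gamma_t=\sigma_{\ell+1}^2(\hat B_t)$. Use the SVD to form $B_t\in\mathbb R^{\ell\times d}$ with $B_t^TB_t=(\hat B_t^T\hat B_t-\gamma_tI)_+$.
> 4. Let $V$ contain the top $\ell$ right singular vectors of $\hat B_q$. Return $B=B_q$ and $\tilde A_k=[AV]_kV^T$.

Here $(\cdot)_+$ replaces negative eigenvalues by zero. We call the $m$ rows of $C$ *buckets*.

### 3.1 Main Theorem

We first estimate the hashing error, then the shrinking error, and finally join them by a deterministic inequality. Let
$$E=W^T(T^TT-I)W,$$
and let $E_{[r]}$ be its leading $r\times r$ block. For $0\le r\le k$, define
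$$\chi_r^2=\sum_{j=r+1}^k\lambda_j\Big(E_{jj}^2+4\sum_{i<j}E_{ij}^2\Big)+\sum_{j>k}\lambda_j\sum_{i\le k}E_{ij}^2,\qquad \Psi_r=k\tau_k+4\sum_{j=r+1}^kj\lambda_j.$$
In particular, $\Psi_k=k\tau_k$ and $\Psi_0\le4k\|A\|_F^2$. The first lemma is the usual second moment calculation [1], [7].

**Lemma 1.** *For every $0\le r\le k$ and every fixed matrix $G$ with $n$ rows,*
$$\mathbb E\|E_{[r]}\|_F^2\le\frac{r^2+r}m,\qquad \mathbb E\chi_r^2\le\frac{\Psi_r}m,\qquad \mathbb E\big(\|TG\|_F^2-\|G\|_F^2\big)^2\le\frac{2\|G\|_F^4}m.$$

*Proof.* Each row $u$ of $A$ receives a bucket and a sign $s_u$. The signs are independent of one another and of the buckets. Any $j$ specified rows share a bucket with probability
$$\prod_{i=1}^{j-1}\frac{(n/q-i)_+}{(n-i)\ell}\le m^{1-j}. \tag{2}$$
For a pair $e=\{u,v\}$, let $\eta_e$ indicate that $u$ and $v$ share a bucket, and put $\xi_e=s_us_v\eta_e$. The matrix $T^TT-I$ has zero diagonal and off-diagonal entries $\xi_e$. These have mean zero, are uncorrelated, and satisfy $\mathbb E\xi_e^2\le1/m$.

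For symmetric $H$,
$$\operatorname{tr}\big(H(T^TT-I)\big)=2\sum_{u<v}H_{uv}\xi_{\{u,v\}}. \tag{3}$$
The coefficient vector in (3) has squared norm at most $2\|H\|_F^2$, so the second moment is at most $2\|H\|_F^2/m$. Taking $H=GG^T$ proves the last claim. Taking $H=(w_iw_j^T+w_jw_i^T)/2$, for columns $w_i,w_j$ of $W$, gives $\mathbb EE_{ii}^2\le2/m$ and $\mathbb EE_{ij}^2\le1/m$ for $i\ne j$. Summing proves the other claims. ∎

The next estimate is needed only for the optimal dependence on $\delta$ in (A).

**Lemma 2.** $\operatorname{Var}(\chi_0^2)\le256\|A\|_F^4/m$.

*Proof.* Normalize $\|A\|_F=1$. We can write $\chi_0^2=\sum_{i,j}c_{ij}E_{ij}^2$ with symmetric weights $0\le c_{ij}\le2\min\{\lambda_i,\lambda_j\}$, so $\sum c_{ij}^2\le4$. The linear map $\xi\mapsto E$ satisfies $\|E\|_F\le\sqrt2\|\xi\|$. Hence $\chi_0^2=\xi^TK\xi$ for a fixed $K\succeq0$, indexed by pairs, with
$$\|K\|_F\le4,\qquad \operatorname{tr}K\le\Psi_0\le4k.$$
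The trace bound follows from the coefficient estimates after (3). Split
$$\chi_0^2=Y+Z,\qquad Y=\sum_eK_{ee}\eta_e,\qquad Z=\sum_{e\ne f}K_{ef}\xi_e\xi_f.$$
Given the buckets, $Y$ is fixed and $Z$ has mean zero. Thus $\operatorname{Var}(\chi_0^2)=\operatorname{Var}Y+\mathbb EZ^2$.

Let $b_e$ indicate that the two rows of $e$ lie in the same block, and let $\rho=\operatorname{Var}b_e\le1/q$. For $e\ne f$ we have $\operatorname{Cov}(\eta_e,\eta_f)=\ell^{-2}\operatorname{Cov}(b_e,b_f)$.

For each $u$, the sum $\sum_{f\ni u}b_f$ is constant. The covariances of $b_e$ with pairs meeting $e$ in one row therefore sum to $-2\rho$, and by symmetry each is nonpositive. Since $\sum_fb_f$ is also constant, the covariances with disjoint pairs sum to $\rho$, and each is nonnegative. Using $0\le2K_{ee}K_{ff}\le K_{ee}^2+K_{ff}^2$, we obtain
$$\operatorname{Var}Y\le(1/m+\rho/\ell^2)\|K\|_F^2\le32/m.$$

In $\mathbb EZ^2$, a term indexed by $(e,f,e',f')$ survives the average over signs only if $\{e,f\}=\{e',f'\}$ or the four pairs form a four-cycle. Terms of the first kind contribute at most $2\|K\|_F^2/m\le32/m$. For a four-cycle, the expected product of the $\xi$'s is at most $m^{-3}$ by (2). There are two cases.

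- If $e,f$ are disjoint, there are four ordered completions $(e',f')$. The sum of $|K_{ef}K_{e'f'}|$ over these terms is at most $4\|K\|_F^2\le64$.
- If $e,f$ meet, put $t_u=\sum_{e\ni u}K_{ee}$. By $|K_{ef}|^2\le K_{ee}K_{ff}$ and Cauchy–Schwarz, the corresponding sum is at most
$$2\sum_{u\ne v}\Big(\sum_{a\ne u,v}|K_{\{u,a\},\{a,v\}}|\Big)^2\le2\sum_{u,v}t_ut_v=8(\operatorname{tr}K)^2\le128k^2.$$

Since $k\le m$, the total variance is at most $(32+32+64+128)/m$. ∎

We turn to FD. Put $\Gamma=\sum_{t=2}^q\gamma_t$ and $R=C^TC-B^TB$. Round $t$ removes a positive semidefinite matrix with eigenvalues $\min\{\sigma_i^2(\hat B_t),\gamma_t\}$. Summing over rounds gives the standard properties [4], [5]:

**Property 1.** $0\preceq R\preceq\Gamma I$.

**Property 2.** $\operatorname{tr}R\ge(\ell+1)\Gamma$.

Evaluate $\operatorname{tr}R$ in the basis $Q$, using $R\preceq\Gamma I$ on the first $j$ vectors and $R\preceq C^TC$ on the others. This gives $\operatorname{tr}R\le j\Gamma+\|T(A-A_j)\|_F^2$. Since $B\Pi=0$, we conclude that
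$$\|C^TC\,\Pi\|_2=\|R\Pi\|_2\le\Gamma\le\frac{\|T(A-A_j)\|_F^2}{\ell+1-j}\qquad(0\le j\le\ell). \tag{4}$$

The following lemma transfers this residual bound from $C$ to $A$. For $D\ge0$ and $i\le k$, write
$$\varphi_i(D)=\min\{\lambda_i,\ D^2/\lambda_i\}\le D.$$

**Lemma 3.** *Let $T$ be any matrix with $n$ columns, let $C=TA$, and let $\Pi$ be any orthogonal projector. Suppose $\|C^TC\Pi\|_2\le D$ and $\|E_{[r]}\|_2\le\theta<1$. Then*
$$(1-\theta)\|A_k\Pi\|_F\le\Big(\sum_{i\le k}\varphi_i(D)\Big)^{1/2}+\chi_r,\qquad (1-\theta)\|A_k\Pi\|_2\le\Big(2\max_{i\le k}\varphi_i(D)\Big)^{1/2}+\chi_r.$$

*Proof.* Rotate coordinates so that $Q=I$. Then $C^TC=\Sigma(I+E)\Sigma$. Let $p$ be the number of $i\le k$ with $\lambda_i>D$. Let $\tilde E\in\mathbb R^{k\times d}$ consist of the first $p$ rows of $E$ followed by zero rows, and put
$$G=\big([\,I_k\ \ 0\,]+\tilde E\big)\Sigma.$$
Row $i$ of $G$ is $\sigma_i^{-1}e_i^TC^TC$ for $i\le p$, and $\sigma_ie_i^T$ for $i>p$. Bounding these two groups of rows separately gives
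$$\|G\Pi\|_F^2\le\sum_{i\le k}\varphi_i(D),\qquad \|G\Pi\|_2^2\le2\max_{i\le k}\varphi_i(D). \tag{5}$$

For $x\in\mathbb R^d$, let $h=(\sigma_1x_1,\dots,\sigma_kx_k)^T$, so that $\|h\|=\|A_kx\|$. We have
$$h^TGx=\|h\|^2+\sum_{i\le k}\sum_{j\le d}h_i\tilde E_{ij}\sigma_jx_j.$$
The terms with $i,j\le r$ have a sum of absolute value at most $\theta\|h\|^2$, because zeroing rows does not increase the spectral norm.

For $i,j\le k$ we have $h_i\sigma_jx_j=h_j\sigma_ix_i$. Each remaining term can therefore be written so that the smaller singular value multiplies $x$. These terms sum to $h^TLx$, where $L\in\mathbb R^{k\times d}$ is given by
$$L_{ij}=\begin{cases}(\tilde E_{ij}+\tilde E_{ji})\sigma_j,& \max\{i,r\}<j\le k,\\ \tilde E_{ij}\sigma_j,& i=j>r\ \text{ or }\ j>k,\\ 0,&\text{otherwise.}\end{cases}$$
As $E$ is symmetric, $\|L\|_F\le\chi_r$. Cauchy–Schwarz now gives
$$(1-\theta)\|A_kx\|\le\|Gx\|+\|Lx\|\qquad\text{for all }x. \tag{6}$$
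For the first claim, apply (6) to an orthonormal basis of the range of $\Pi$, and use Minkowski's inequality and (5). For the second, maximize over unit vectors in that range. ∎

**Remark 1.** Inequality (6) holds for all $x$ at once, so the dependence of $\Pi$ on the hashing causes no difficulty. Dividing a residual by an eigenvalue, as in (5), is an idea from the Davis–Kahan theory [18]. Charging $E_{ij}^2$ to the smaller eigenvalue was suggested by the Bures $\chi^2$-divergence; see [19].

We can now state the main theorem. Let
$$\Delta=\min_{0\le j\le\ell}\frac{\tau_j}{\ell+1-j}\le\frac{\tau_k}{\ell+1-k}.$$

**Theorem 1.** *Let $\delta\in(0,1)$, and fix $0\le r\le k$ with $q\ell\ge50(r^2+r+2)/\delta$. With probability at least $1-\delta$, Algorithm 1 satisfies both*
$$\|A-\tilde A_k\|_F^2\le\|A-A_k\|_F^2+3\sum_{i=1}^k\min\Big\{\lambda_i,\frac{\Delta^2}{\lambda_i}\Big\}+\frac{13\,\Psi_r}{\delta q\ell}, \tag{7}$$
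$$\|A-\tilde A_k\|_2^2\le2\|A-A_k\|_2^2+6\max_{i\le k}\min\Big\{\lambda_i,\frac{\Delta^2}{\lambda_i}\Big\}+\frac{13\,\Psi_r}{\delta q\ell}. \tag{8}$$
*On the same event, (7) also holds with both Frobenius norms replaced by spectral norms.*

*Proof.* Let $j$ attain the minimum defining $\Delta$. By Lemma 1 and Markov's inequality, the bounds
$$\|E_{[r]}\|_2\le\tfrac15,\qquad \|T(A-A_j)\|_F^2\le\tfrac65\tau_j$$
hold together except with probability at most $25(r^2+r+2)/m\le\delta/2$.

When they hold, (4) allows $D=6\Delta/5$ and $\theta=1/5$ in Lemma 3. Note that $\varphi_i(D)\le(6/5)^2\varphi_i(\Delta)$ and $(\frac32a+\frac54b)^2\le3a^2+\frac{25}4b^2$. Hence, with probability at least $1-\delta/2$,
$$\|A_k\Pi\|_F^2\le3\sum_{i\le k}\varphi_i(\Delta)+\tfrac{25}4\chi_r^2,\qquad \|A_k\Pi\|_2^2\le6\max_{i\le k}\varphi_i(\Delta)+\tfrac{25}4\chi_r^2. \tag{9}$$
Lemma 1 also gives $\chi_r^2\le2\Psi_r/(\delta m)$ with probability at least $1-\delta/2$. Now (1) proves (7) and its spectral version.

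Finally, the two terms of $A-\tilde A_k=(AV-[AV]_k)V^T+A\Pi$ have orthogonal row spaces. Therefore
$$\|A-\tilde A_k\|_2^2\le\lambda_{k+1}+\|A\Pi\|_2^2\le2\lambda_{k+1}+\|A_k\Pi\|_2^2,$$
which proves (8). ∎

**Theorem 2.** *Let $\varepsilon,\delta\in(0,1)$, $A\in\mathcal A_\kappa$ and $\ell\ge k+12k\omega$. Each of the following conclusions holds with probability at least $1-\delta$.*

1. *If $q\ell\ge(200k^2+26k/\varepsilon)/\delta$, then (R) holds.*
2. *If $q\ell\ge\dfrac{100k}\varepsilon+\dfrac{100}{\varepsilon\delta}\min\Big\{k,\dfrac{800}\varepsilon\Big\}$, then (A) holds.*
3. *If $q\ell\ge200k^2/(\varepsilon\delta)$, then $\|A-\tilde A_k\|_2^2\le2\|A-A_k\|_2^2+\frac\varepsilon k\|A-A_k\|_F^2$.*

*Proof.* Put $y=k/(\ell+1-k)\le1/(12\omega)$. Since $\Delta\le y\tau_k/k$ and $\tau_k\le\kappa k\lambda_k$,
$$\varphi_i(\Delta)\le\min\Big\{\Delta,\frac{\Delta^2}{\lambda_k}\Big\}\le\frac{\tau_k}k\min\{y,\kappa y^2\}\le\frac{\varepsilon\tau_k}{12k}. \tag{10}$$
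Parts 1 and 3 follow from Theorem 1 with $r=k$, because $50(k^2+k+2)\le200k^2$.

For part 2, take $r=0$ and normalize $\|A\|_F=1$. Then $m\ge100/\delta$, $\Psi_0\le4k$, and $3\sum_i\varphi_i(\Delta)\le\varepsilon/4$ by (10). If $k\le800/\varepsilon$, the last term of (7) is at most $0.52\,\varepsilon$, which suffices.

Otherwise $m\ge80000/(\varepsilon^2\delta)$ and $\mathbb E\chi_0^2\le0.04\,\varepsilon$. Lemma 2 and Chebyshev's inequality give
$$\mathbb P[\chi_0^2>0.12\,\varepsilon]\le\frac{256}{m(0.08\,\varepsilon)^2}\le\frac\delta2.$$
By (9) and (1), the excess error is at most $\varepsilon/4+3\varepsilon/4$ with probability at least $1-\delta$. ∎

**Remark 2.** The argument also sharpens the analysis of FD itself when its output is $[AV]_kV^T$. Taking $T=I$ in (4) and Lemma 3 shows, deterministically and for any row order, that the excess error is at most $\sum_{i\le k}\min\{\lambda_i,\Delta^2/\lambda_i\}$. This is never larger than the bound $k\tau_k/(\ell-k)$ of [5].

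**Remark 3.** Theorem 1 gives more when the spectrum decays. Suppose $\lambda_i=i^{-\alpha}$ for a fixed $\alpha>1$, and $d\ge2k$. Then $\Delta=O(\ell^{-\alpha})$ and $\tau_k=\Theta(k^{1-\alpha})$, so $\ell=O(k\varepsilon^{-1/(2\alpha)})$ suffices for (R). If $\alpha<2$, then also $\Psi_0=O(k\tau_k)$. In that case $q\ell=O(k/(\varepsilon\delta))$ suffices, with no $k^2$ term.

We close this section with the cost. Assuming $\operatorname{nnz}(A)\ge n$, Algorithm 1 forms $V$ in $O(\operatorname{nnz}(A)+dm\ell)$ operations. It stores $O(d\ell)$ numbers apart from the permutation. Table 2 compares the methods.

**Table 2.** Orders of magnitude for constant $\delta$.

| Method | Guarantee | Final rows $\ell$ | Intermediate rows $m$ | Time to form $V$ |
|---|---|---|---|---|
| FD [5] | (R) | $k/\varepsilon$ | none | $nd\ell$ |
| SpEmb [9] | (R) | $k^2+k/\varepsilon$ | none | $\operatorname{nnz}(A)+d\ell^2$ |
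| SpEmb, then Gaussian [9] | (R) | $k/\varepsilon$ | $k^2+k/\varepsilon$ | $\operatorname{nnz}(A)+dm\ell$ |
| SpEmb, then FD [5], [15] | (R) | $k/\varepsilon$ | $k^2/\varepsilon^2$ | $\operatorname{nnz}(A)+dm\ell$ |
| SpFD [1] | (A) | $k/\varepsilon$ | $k^2/\varepsilon^2$ | $\operatorname{nnz}(A)+dm\ell$ |
| SpFD, Theorem 2 | (A) | $k\omega$ | $k/\varepsilon$ | $\operatorname{nnz}(A)+dm\ell$ |
| SpFD, Theorem 2 | (R) | $k\omega$ | $k^2+k/\varepsilon$ | $\operatorname{nnz}(A)+dm\ell$ |

Two conclusions follow.

- On arbitrary inputs, the guarantee of [1] needs a factor of $k$ fewer intermediate rows, and $\ell$ need not depend on $\delta$.
- For bounded $\kappa$, SpFD needs the smallest final sketch in the table. This also reduces the common second stage, in which $AV$ and its SVD cost $O(\operatorname{nnz}(A)\ell+n\ell^2)$ operations.

## 4 Lower Bounds

### 4.1 Oblivious Linear Sketches

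Lower bounds for oblivious sketches based on two-level spectra are known; see [11] and its references. We prove the version needed here, which concerns additive error on $\mathcal A_1$.

**Lemma 4.** *Let $T$ be any random $s\times n$ matrix, where $s\ge k$ and $n\ge4s$. There is a fixed invertible diagonal $A\in\mathcal A_1$ with the following property. With probability at least $1/2$, every $X$ of rank at most $k$ whose rows lie in the row space of $TA$ satisfies*
$$\|A-X\|_F^2\ge\tau_k+\frac k{12s}\|A\|_F^2.$$

*Proof.* Replace the rows of $T$ by an orthonormal basis of their span. Choose a uniform $k$-subset $J\subset[n]$ independently of $T$, and let $I_J$ be its coordinate projector. Put $\mu=n/k$ and $A=(I+\mu I_J)^{1/2}$. Then $\|A\|_F^2=2n$ and $\tau_k=n-k\le k\lambda_k$.

Let $T_J$ contain the columns of $T$ indexed by $J$, and let $t_1,\dots,t_k$ be the eigenvalues of $T_J^TT_J$. The projector onto the row space of $TA$ is
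$$P_0=AT^T(I+\mu T_JT_J^T)^{-1}TA,$$
so $\operatorname{tr}(I_JP_0)=\sum_i(1+\mu)t_i/(1+\mu t_i)$. The row space projector $P_X$ of $X$ has rank at most $k$ and satisfies $P_X\preceq P_0$. Therefore
$$\|A-X\|_F^2\ge\|A\|_F^2-\operatorname{tr}(A^2P_X)\ge\|A\|_F^2-k-\mu\operatorname{tr}(I_JP_0)=\tau_k+\mu\sum_{i=1}^k\frac{1-t_i}{1+\mu t_i}.$$

The average of the $t_i$ has expectation at most $s/n$. With probability at least $1/2$, it is at most $2s/n\le1/2$. Since $(1-t)/(1+\mu t)$ is convex and decreasing, the excess error is then at least
$$\frac{n/2}{1+2s/k}\ge\frac{nk}{6s}.$$
By averaging, some fixed $J$ has the stated property. ∎

### 4.2 Optimality of the Two Sketch Sizes

**Lemma 5.** *If $\operatorname{rank}X\le k$ and $X$ annihilates orthonormal vectors $x_1,\dots,x_h$, then*
$$\|A-X\|_F^2-\tau_k\ge\sum_{i=1}^h\big(\|Ax_i\|^2-\lambda_{k+i}\big).$$

*Proof.* The top $h$ squared singular values of $A-X$ sum to at least $\sum_i\|Ax_i\|^2$. For $j>h$, use Weyl's inequality $\sigma_j(A-X)\ge\sigma_{j+k}(A)$. ∎

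The next proof uses a collision argument of the kind familiar from embedding lower bounds [8]. Its pairs of early and late rows resemble the streaming instance of Woodruff [20].

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $\varepsilon,\delta\in(0,1/30]$, $\kappa\in[1,\infty]$, $\ell\ge k$ and $q\ge1$. Suppose Algorithm 1 achieves (A) with probability at least $1-\delta$ on every matrix in $\mathcal A_\kappa$, of any size. Then*
$$\ell\ge ck\omega,\qquad q\ell\ge c\Big(\frac k\varepsilon+\frac{\min\{k,1/\varepsilon\}}{\varepsilon\delta}\Big).$$
*If it achieves (R) in the same sense, then in addition $q\ell\ge c(k^2+k/\varepsilon)/\delta$.*

*Proof.* All our inputs are invertible $n\times n$ matrices, with $n\to\infty$ through multiples of $q$. With probability tending to one, every bucket is occupied. Then $C_q$ has rank $\ell$, so the columns of $V$ and the rows of $\tilde A_k$ lie in the row space of $\hat B_q$. That space is contained in the row space of $C$. Lemma 4 thus gives
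$$m\ge k/(12\varepsilon). \tag{11}$$

Call the squared norm of a row its *weight*. Each remaining input is the direct sum of a fixed matrix of *special rows* and a multiple of the identity, the *background*, whose total weight is $\nu$. As $n\to\infty$, the buckets of the special rows become independent and uniform. The background weight in each bucket tends to $\nu/m$ in probability.

**1. Collisions.** Suppose $A$ is diagonal, and rows $u,v$ of weights $\alpha,\alpha'$ share a bucket. Then $C$, and hence $\tilde A_k$, annihilates $s_ue_u/\sqrt\alpha-s_ve_v/\sqrt{\alpha'}$. By Lemma 5, the excess error is at least
$$\frac{2\alpha\alpha'}{\alpha+\alpha'}-\lambda_{k+1}. \tag{12}$$

Suppose there are $M$ pairs of special rows, the collision of any one of which violates the guarantee. In the limit their collision indicators are pairwise independent with mean $1/m$. The second moment inequality bounds the failure probability below by $M/(M+m)$. Hence
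$$m\ge M/(2\delta). \tag{13}$$

Set $N=\lfloor1/(15\varepsilon)\rfloor\ge2$ and $\nu=1$. For large $n$, both of the following inputs belong to $\mathcal A_1$.

- Take $k$ special rows of weight $\max\{3,(N+1)/k\}$ and $N$ of weight $1$. Then $\tau_k=N+1$ and $\|A\|_F^2\le3k+2N+2$. By (12), each of the $kN$ possible collisions between the two groups causes excess error at least $1/2$. This violates (R), and it violates (A) when $k\le N$.
- For $2\le h\le k$, take $h$ special rows of weight $2$ and $k-h$ of weight $1/k$. Then $\tau_k=1$ and $\|A\|_F^2\le2h+2$. Each of the $\binom h2$ possible collisions in the first group causes excess error at least $3/2$. This violates (R) for $h=k$, and it violates (A) for $h=N<k$.

Together with (11) and (13), these inputs prove both bounds on $q\ell$.

**2. An input that forces large $\ell$.** If $q<60$, then (11) gives $\ell\ge k\omega/720$. Assume $q\ge60$, and put
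$$\nu=m,\qquad \beta=q/60,\qquad \alpha=\max\{\beta,\ 2m/(\kappa k)\}.$$
Let $u_i,v_i$, for $i\le k$, be the coordinate vectors of the special block. Its rows are the *early rows* $\sqrt\beta\,(u_i+v_i)^T$ and the *late rows* $\sqrt\alpha\,u_i^T$.

On the plane of $u_i,v_i$, the matrix $A^TA$ has eigenvalues $\alpha+\beta+g$ and $\beta-g$, where $g>0$ solves $g(\alpha+g)=\beta^2$. Thus $\beta^2/(2\alpha)\le g<\beta$. For large $n$, using $k\beta\le m/60$, we get
$$\lambda_{k+1}=\dots=\lambda_{2k}=\beta-g,\qquad \tau_k\le2m,\qquad \|A\|_F^2\le4m.$$
In particular, $A\in\mathcal A_\kappa$. We may assume that the background weight of every bucket lies in $[1/2,3/2]$, since this event has probability tending to one.

**3. The amount of shrinkage.** Since $C_tC_t^T\succeq\frac12I$, we have $\sigma_\ell^2(B_t)\ge\frac12-\gamma_t$ for $t\ge2$. Suppose block $t+1$ has a bucket containing no special row. That bucket is orthogonal to the rows of $B_t$ and has weight at least $1/2$. Hence $\gamma_{t+1}\ge\frac12-\gamma_t$.

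There are only $2k\le2\ell$ special rows, so at most two blocks lack such a bucket. Put $a=\lfloor q/3\rfloor$. Pairing consecutive rounds gives
$$\sum_{t=a+1}^{2a}\gamma_t\ge\frac{\lfloor q/6\rfloor-2}2\ge\frac q{12}-\frac32\ge2\beta+\frac32. \tag{14}$$

**4. Early rows are erased.** Call $i$ *lost* if its early row lies in one of the first $a$ blocks and shares its bucket with no other special row, while its late row lies after block $2a$. The limiting probability of this event is at least
$$\frac aq\cdot\frac{q-2a}q\Big(1-\frac{2k}m\Big)\ge\frac{29}{90}\cdot\frac13\cdot\frac{29}{30}>\frac1{10}.$$
At most $k$ indices can be lost. Hence at least $k/20$ are lost with limiting probability at least $1/19>\delta$.

Fix a lost index $i$, and let $z^T$ be the bucket containing its early row. This bucket is orthogonal to every other row of $C_1,\dots,C_{2a}$. By induction, $z$ is an eigenvector of $B_t^TB_t$ for every $t\le2a$. Its eigenvalue after round $a$ is at most $\|z\|^2\le2\beta+3/2$. Each later round up to $2a$ decreases it by $\gamma_t$, stopping at zero. By (14), $B_{2a}z=0$.

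The rows of $B_{2a}$, and therefore those of $\hat B_q$, thus lie in the span of the buckets other than $z^T$. All these buckets are orthogonal to $v_i$. Consequently $\tilde A_kv_i=0$.

Since $\|Av_i\|^2=\beta$, Lemma 5 shows that the excess error is at least $kg/20$ with probability greater than $\delta$. Guarantee (A) therefore forces $kg\le80\varepsilon m$. On the other hand, with $y=k/(120\ell)$,
$$kg\ge\frac{k\beta^2}{2\alpha}=m\min\{y,\kappa y^2\}.$$
Thus $y\le80\max\{\varepsilon,\sqrt{\varepsilon/\kappa}\}=80/\omega$, which gives $\ell\ge k\omega/9600$. ∎

## 5 Concluding Remarks

We have determined both sketch sizes of SpFD, up to absolute constants, as functions of $k,\varepsilon,\delta$ and $\kappa$, for additive and for relative Frobenius error. On large singular values, the shrinking error is of second order in $1/\ell$. This gives SpFD a provable advantage over oblivious sketches with the same number of rows.

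Some questions remain.

- The constants have not been optimized. Sharp constants would help in choosing $q$ and $\ell$ in practice.
- The lower bounds concern SpFD and row spaces of oblivious sketches, in the Frobenius norm. They do not determine the memory needed by a general streaming algorithm on $\mathcal A_\kappa$.
- Theorem 1 adapts to the spectrum, but choosing $\ell$ from Theorem 2 requires a bound on $\kappa$. A rule that selects $\ell$ from the observed shrinkage would remove this requirement.

## References

[1] D. Teng and D. Chu, "A fast frequent directions algorithm for low rank approximation," *IEEE Trans. Pattern Anal. Mach. Intell.*, 2019. arXiv:1705.07140.

[2] N. Halko, P.-G. Martinsson and J. A. Tropp, "Finding structure with randomness," *SIAM Review*, 2011.

[3] K. L. Clarkson and D. P. Woodruff, "Low rank approximation and regression in input sparsity time," *STOC*, 2013.

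[4] E. Liberty, "Simple and deterministic matrix sketching," *KDD*, 2013.

[5] M. Ghashami, E. Liberty, J. M. Phillips and D. P. Woodruff, "Frequent directions: Simple and deterministic matrix sketching," *SIAM J. Comput.*, 2016.

[6] M. Gu, "Subspace iteration randomization and singular value problems," *SIAM J. Sci. Comput.*, 2015. arXiv:1408.2208.

[7] J. Nelson and H. L. Nguyen, "OSNAP: Faster numerical linear algebra algorithms via sparser subspace embeddings," *FOCS*, 2013.

[8] Y. Li and M. Liu, "Lower bounds for sparse oblivious subspace embeddings," *PODS*, 2022.

[9] S. Wang, "A practical guide to randomized matrix computations with MATLAB implementations," arXiv:1505.07570.

[10] D. Heidary, "SparseStack is an optimal oblivious subspace embedding," arXiv:2609.02978.

[11] E. N. Epperly and R. J. Webber, "Sharp analysis of sketched least squares and randomized low-rank approximation," arXiv:2605.19096.

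[12] M. Ghashami, E. Liberty and J. M. Phillips, "Efficient frequent directions algorithm for sparse matrices," *KDD*, 2016.

[13] Z. Huang, "Near optimal frequent directions for sketching dense and sparse matrices," *J. Mach. Learn. Res.*, 2019.

[14] C. Wang, Q. Yi, X. Liao and Y. Wang, "An improved frequent directions algorithm for low-rank approximation via block Krylov iteration," arXiv:2109.11703.

[15] M. B. Cohen, S. Elder, C. Musco, C. Musco and M. Persu, "Dimensionality reduction for k-means clustering and low rank approximation," *STOC*, 2015.

[16] S. Chenakkod and M. Dereziński, "Accelerating power method with fast sketching for stronger low-rank approximation," arXiv:2605.09755.

[17] C. Chang and Y. Yang, "Improving sketching algorithms for low-rank matrix approximation via sketch-power iterations," arXiv:2603.26298.

[18] C. Davis and W. M. Kahan, "The rotation of eigenvectors by a perturbation. III," *SIAM J. Numer. Anal.*, 1970.

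[19] C. Bădescu, R. O'Donnell and J. Wright, "Quantum state certification," *STOC*, 2019.

[20] D. P. Woodruff, "Low rank approximation lower bounds in row-update streams," *NIPS*, 2014.
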